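# A Short Proof of Ultimate Boundedness for the Proportional Integral Update Law with $0\le K<4\Sigma^{-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In indirect adaptive control, an update law with adaptation rate $\Gamma$ and $\sigma$-modification $\Sigma$ may be given a feedthrough with gain $K$. Kaufmann and Reger proved uniform ultimate boundedness of the closed loop for symmetric gains with $\Gamma,\Sigma>0$ and $0\le K<4\Sigma^{-1}$. Their setting is a single-input Hurwitz error system with matched uncertainties, a locally bounded regressor and a bounded disturbance. We give a shorter proof under the same hypotheses. In terms of the integrator state, their Lyapunov function is a quadratic form, and one completed square removes the regressor from its derivative. What remains is a scalar linear differential inequality. A variant of the calculation shows that the upper bound on $K$ can be dropped if $\Gamma\Sigma K$ is symmetric. An example shows that, for general gains, the constant $4$ cannot be increased.

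## 1. Introduction

An update law that only integrates an error term may let the weights drift under bounded disturbances. The $\sigma$-modification of Ioannou and Kokotović (1984) prevents this by damping the integrator. Its usual analysis leads to an inequality $\dot V\le -c(V-V^\star)$ for a quadratic function $V$, see Ioannou and Sun (1996) or Karafyllis and Krstic (2024). Adding a proportional term to the update law is also classical, as is building the Lyapunov function from the integral part alone, see Landau (1979) and Kaufman et al. (1998). If the damping acts on the sum of both parts, however, it couples them through an indefinite term in $\dot V$. Weise et al. (2024) treat this proportional integral (PI) update law for diagonal $\Gamma,\Sigma$ and $K<\Sigma^{-1}$. The main theorem of Kaufmann and Reger (2024, Section 3.1) admits all symmetric $\Gamma,\Sigma>0$ and $0\le K<4\Sigma^{-1}$. This range contains $K=\Sigma^{-1}$, from which they derive a static update law. Their proof, the only one we know of, tunes an auxiliary parameter, constructs a positively invariant set, shows by contradiction that this set is reached, and bounds the weights by a separate linear-systems argument.

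In this note, these four steps are replaced by one identity. We keep the Lyapunov function of Kaufmann and Reger, but estimate its derivative in the variables in which the function itself is quadratic. The usual argument for the $\sigma$-modification then applies on the whole parameter range. Section 2 fixes the setting, and Section 3.1 contains the theorem with its complete proof. The rest is supplementary: Section 3.2 removes the upper bound on $K$ when $\Gamma\Sigma K$ is symmetric, and Section 4 shows that the constant $4$ is optimal for general gains.

*Notations.* We write $\mathrm S^n$ for the real symmetric $n\times n$ matrices, ordered by definiteness, and $\lambda_{\min},\lambda_{\max}$ for their extreme eigenvalues. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Further, $(a,b)$ is the column obtained by stacking $a$ and $b$, $\mathrm{diag}$ forms a block diagonal matrix, $\mathrm I_n$ is the identity and $\mathcal L$ is the Laplace transform.

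## 2. System and Assumptions

The error system is

$$
\dot e=Ae+B\big(u_{\mathrm{adapt}}+W^\top\beta(e)+\eta\big), \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is Hurwitz and $B\in\mathbb R^n$. The regressor $\beta:\mathbb R^n\to\mathbb R^{n_\beta}$ is known, whereas the constant weights $W\in\mathbb R^{n_\beta}$ and the disturbance $\eta(t)\in\mathbb R$ are not.

**Definition 1** (Khalil, 2002). The solutions $\zeta$ of a system are *uniformly ultimately bounded* (UUB) if there is $b>0$ and, for each $a>0$, a time $T\ge0$, both independent of $t_0\ge0$, such that

$$
\|\zeta(t_0)\|\le a\quad\Longrightarrow\quad\|\zeta(t)\|\le b\quad\text{for all }t\ge t_0+T .
$$

The matrices $P,Q\in\mathrm S^n$ are linked by the Lyapunov equation

$$
A^\top P+PA=-Q. \tag{2}
$$

**Assumption 1.** For some non-decreasing $\alpha_\beta:[0,\infty)\to[0,\infty)$, the bound $\|\beta(e)\|\le\alpha_\beta(\|e\|)$ holds on $\mathbb R^n$.

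## 3. Results

The loop is closed by the adaptive control

$$
u_{\mathrm{adapt}}=-\hat W^\top\beta(e) \tag{3}
$$

and the PI update law, which we write with its integrator state $z$:

$$
\hat W=Kq+z,\qquad \dot z=\Gamma\big(q-\Sigma\hat W\big),\qquad q=\beta(e)B^\top Pe. \tag{4}
$$

The integral form in Kaufmann and Reger (2024) corresponds to $z(0)=0$. We allow any initial value. A solution is a locally absolutely continuous pair $(e,z)$ satisfying (1), (3) and (4). Relations involving time derivatives are meant almost everywhere.

### 3.1 Proportional Integral Update Law

**Theorem 1** (Kaufmann and Reger, 2024). *Let Assumption 1 hold, let $0<P,Q\in\mathrm S^n$ satisfy (2), and let $|\eta(t)|\le\eta^\star<\infty$ for all $t\ge0$. If $\Gamma,\Sigma,K\in\mathrm S^{n_\beta}$ satisfy $\Gamma,\Sigma>0$ and $0\le K<4\Sigma^{-1}$, then $(e,\hat W)$ is UUB in the closed loop (1), (3), (4).*

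**Proof.** Let $x=z-W$. Then $\hat W-W=x+Kq$, and the closed loop is

$$
\dot e=Ae-B\beta^\top(x+Kq)+B\eta,\qquad
\dot x=\Gamma\big(q-\Sigma x-\Sigma Kq-\Sigma W\big). \tag{5}
$$

Put $\xi=(e,x)$ and $d=(PB\eta,-\Sigma W)$. By hypothesis, the matrices

$$
M=\mathrm{diag}\big(P,\Gamma^{-1}\big),\qquad
N=\mathrm{diag}\big(Q,\tfrac12\Sigma(4\Sigma^{-1}-K)\Sigma\big)
$$

are positive definite. We differentiate $V=\xi^\top M\xi$ along (5), use $e^\top PB\beta^\top=q^\top$, and complete the square in $q$:

$$
\begin{aligned}
\dot V&=-e^\top Qe-2q^\top(x+Kq)+2x^\top(q-\Sigma x-\Sigma Kq)+2\xi^\top d\\
&=-\xi^\top N\xi-2\big(q+\tfrac12\Sigma x\big)^\top K\big(q+\tfrac12\Sigma x\big)+2\xi^\top d .
\end{aligned} \tag{6}
$$

The middle term of the last line is non-positive since $K\ge0$. With $\nu=\lambda_{\min}(N)$ and $2\xi^\top d\le\frac\nu2\|\xi\|^2+\frac2\nu\|d\|^2$, we obtain $\dot V\le-c(V-V^\star)$, where

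$$
c=\frac{\nu}{2\lambda_{\max}(M)},\qquad
V^\star=\frac{2}{c\nu}\Big(\|PB\|^2{\eta^\star}^2+\|\Sigma W\|^2\Big).
$$

Thus $\exp(ct)(V-V^\star)$ is non-increasing, and

$$
V(t)\le V^\star+\exp\big(-c(t-t_0)\big)V(t_0)\qquad\text{for } t\ge t_0. \tag{7}
$$

It remains to express (7) in terms of $\zeta=(e,\hat W)=\xi+(0,W+Kq)$. Both $\xi$ and $\zeta$ have norm at least $\|e\|$. Hence Assumption 1 gives $\|\zeta\|\le\rho(\|\xi\|)$ and $\|\xi\|\le\rho(\|\zeta\|)$ with the increasing function

$$
\rho(r)=r+\|W\|+\|K\|\,\|PB\|\,\alpha_\beta(r)\,r .
$$

If $\|\zeta(t_0)\|\le a$, then $V(t_0)\le V_a=\lambda_{\max}(M)\rho(a)^2$. Take $T=c^{-1}\ln(1+V_a)$. For $t\ge t_0+T$, inequality (7) yields $V(t)\le V^\star+1$, and therefore

$$
\|\zeta(t)\|\le b=\rho\Big(\sqrt{(V^\star+1)/\lambda_{\min}(M)}\Big).
$$

Neither $b$ nor $T$ depends on $t_0$, and $b$ does not depend on $a$. $\square$

**Remark 1.** Kaufmann and Reger (2024) bound the derivative of the same $V$ in terms of $\|e\|$ and $\|\hat W-W\|$. In those variables $V$ contains $\beta$ and is in general not quadratic, which leads to their sublevel-set argument. In (6), the regressor occurs only inside a square that is discarded. As a result, (7) also provides an exponential rate and the bound

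$$
\limsup_{t\to\infty}\|e(t)\|^2\le V^\star/\lambda_{\min}(P),
$$

both independent of $\beta$. Assumption 1 is used only to pass between $z$ and $\hat W$.

**Remark 2.** As in the original theorem, existence of solutions is presupposed, and uniqueness is not needed. Inequality (7) holds on every interval of existence and so excludes finite escape. If $\beta$ is continuous and $\eta$ is measurable, the local solutions given by Carathéodory's theorem therefore extend to all $t\ge t_0$.

**Remark 3.** For $K=\Sigma^{-1}$, equation (4) gives $\dot z=-\Gamma\Sigma z$. With $z(0)=0$, this is the static update law $\hat W=Kq$ of Kaufmann and Reger (2024), which is thus covered for every $K>0$.

### 3.2 Feedthrough without Upper Bound for Symmetric $\Gamma\Sigma K$

Under a symmetry condition on the gains, a different weight on $x$ lets the square be completed for every $K\ge0$.

**Theorem 2.** *Theorem 1 remains true if the condition $K<4\Sigma^{-1}$ is replaced by $\Gamma\Sigma K\in\mathrm S^{n_\beta}$ and all other hypotheses, including $K\ge0$, are kept.*

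**Proof.** The matrix $G=\Gamma+\Gamma\Sigma K$ is symmetric. It is positive definite because

$$
\Sigma^{1/2}G\Sigma^{1/2}=\big(\Sigma^{1/2}\Gamma\Sigma^{1/2}\big)\big(\mathrm I_{n_\beta}+\Sigma^{1/2}K\Sigma^{1/2}\big)
$$

is a product of two positive definite matrices and so has positive eigenvalues. Let $S=(\Sigma^{-1}+K)^{-1}>0$ and $y=Sx$. Then $G^{-1}\Gamma=S\Sigma^{-1}$ and $x=\Sigma^{-1}y+Ky$. Redefine

$$
M=\mathrm{diag}\big(P,G^{-1}\big),\qquad N=\mathrm{diag}\big(Q,2S\Sigma^{-1}S\big),\qquad d=(PB\eta,-SW).
$$

Along (5), the function $V=\xi^\top M\xi$ satisfies

$$
\begin{aligned}
\dot V&=-e^\top Qe-2q^\top(x+Kq)+2y^\top\big(\Sigma^{-1}q-x-Kq\big)+2\xi^\top d\\
&=-\xi^\top N\xi-2(q+y)^\top K(q+y)+2\xi^\top d .
\end{aligned}
$$

Since $M,N>0$, the argument following (6) applies, with $SW$ in place of $\Sigma W$ in $V^\star$. $\square$

**Remark 4.** The symmetry condition holds if the three gains commute pairwise. This includes diagonal gains, and the case in which $\Gamma$ and $\Sigma$ are multiples of the identity.

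## 4. Illustrative Example: First Order Plant with Two Weights

For general gains, the range in Theorem 1 cannot be widened by increasing the constant.

**Proposition 1.** *For every $k>4$, there is a closed loop (1), (3), (4) with $z(0)=0$ and unbounded $e$ that satisfies the hypotheses of Theorem 1 with $K<k\Sigma^{-1}$ in place of $K<4\Sigma^{-1}$.*

**Proof.** Fix $\kappa\in(4,k)$. Take $A=-1$, $B=1$, $W=0$, $\eta\equiv0$, $\Sigma=\mathrm I_2$ and, for $\varepsilon>0$,

$$
\Gamma=\begin{pmatrix}\varepsilon^{-1}&0\\0&\varepsilon^3\end{pmatrix},\qquad
K=\kappa\begin{pmatrix}1&\varepsilon\\ \varepsilon&\varepsilon^2\end{pmatrix},\qquad
\beta\equiv\begin{pmatrix}-2\\ \varepsilon^{-1}\end{pmatrix}.
$$

Any scalar $P>0$ satisfies (2) with $Q=2P$, and the closed loop is linear and time-invariant. For $z(0)=0$, equation (4) gives $\mathcal L(\beta^\top\hat W)=Ph(s)\mathcal L(e)$ with

$$
h(s)=\beta^\top(s\mathrm I_2+\Gamma)^{-1}(sK+\Gamma)\beta
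=\frac{4+2\kappa\varepsilon s}{1+\varepsilon s}+\frac{\varepsilon-\kappa s}{s+\varepsilon^3}.
$$

The eigenvalues of $K$ are $0$ and $\kappa(1+\varepsilon^2)$, and $h(1)\to4-\kappa<0$ as $\varepsilon\to0$. We may thus fix $\varepsilon$ such that $0\le K<k\mathrm I_2$ and $h(1)<0$. Choose $P=-2/h(1)$ and $e(0)=1$. By (1) and (3),

$$
\mathcal L(e)=\frac{1}{s+1+Ph(s)},
$$

which has a pole at $s=1$. The transform of a bounded signal is analytic in $\mathrm{Re}\,s>0$, so $e$ is unbounded. $\square$

For instance, $\kappa=5$ and $\varepsilon=0.1$ give $\lambda_{\max}(K)=5.05$, $h(1)=-50/143$ and $P=5.72$.

## 5. Conclusion

The boundedness theorem of Kaufmann and Reger follows, under its original hypotheses, from the identity (6) and a scalar linear differential inequality. The condition $K<4\Sigma^{-1}$ says exactly that the quadratic form left after completing the square is positive definite. With the other hypotheses unchanged, this condition can be omitted when $\Gamma\Sigma K$ is symmetric, while for general gains its constant is the best possible.

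## References

Ioannou, P.A. and Kokotović, P.V. (1984). Instability analysis and improvement of robustness of adaptive control. *Automatica*, 20(5), 583–594.

Ioannou, P.A. and Sun, J. (1996). *Robust Adaptive Control*. Prentice Hall.

Karafyllis, I. and Krstic, M. (2024). Global stability notions to enhance the rigor and robustness of adaptive control. arXiv:2410.16691.

Kaufman, H., Barkana, I., and Sobel, K. (1998). *Direct Adaptive Control Algorithms: Theory and Applications*, 2nd edition. Springer.

Kaufmann, T. and Reger, J. (2024). Indirect adaptive control using a static update law. arXiv:2412.10102.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Landau, Y.D. (1979). *Adaptive Control: The Model Reference Approach*. Marcel Dekker.

Weise et al. (2024). Cited here as reported in Kaufmann and Reger (2024), Sections 1 and 3.1.
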